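# The Price of Coupling: Optimal Complexity of Convex Finite-sum Coupled Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An average of $N$ smooth convex functions can be minimized to accuracy $\epsilon$ with $\widetilde\Theta(N+\sqrt{N/\epsilon})$ component evaluations. In coupled compositional optimization, $N=mn$ components form $m$ blocks of size $n$, and each block average passes through a known outer function. *How much does this coupling cost?* We answer the question for convex problems, up to logarithmic factors. With smooth outer functions and $\epsilon\lesssim(mn)^{-1/2}$, the dimension-free complexity is
$$\widetilde\Theta\Big(mn+\sqrt{mn/\epsilon}+\min\big\{mn^{4/5}\epsilon^{-1/5},\ n\sqrt{m/\epsilon}\big\}\Big).$$
The last term is the price of coupling, and it can exceed the other two by a factor of $N^{1/7}$. We also obtain the optimal dependence on the Lipschitz and smoothness constants, including for non-smooth outer functions. The algorithm linearizes every block and corrects the second-order remainder one component at a time. The lower bound holds for all randomized algorithms. Its hard instance distributes each new search direction among the components by secret sharing.

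## 1 Introduction

We study Finite-sum Coupled Compositional Optimization (FCCO) with finite inner sums:
$$\min_{w\in W}F(w):=\frac1m\sum_{i=1}^m f_i\big(g_i(w)\big),\qquad g_i(w)=\frac1n\sum_{j=1}^n g_{ij}(w).\tag{1}$$
The outer functions $f_i:\mathbb R^p\to\mathbb R$ are known. The components $g_{ij}:\mathbb R^d\to\mathbb R^p$ are accessed by *probes*, each returning the value and Jacobian of one component at one point. We consider the convex setting, whose standard instance has convex nondecreasing $f_i$ and convex inner coordinates (Zhang and Lan, 2020; Wang and Yang, 2022, 2023).

Jiang et al. (2022) introduced the MSVR estimator, which tracks all blocks while probing only a few. Their aim was to make FCCO as cheap as uncoupled compositional optimization. For convex instances of (1), their MSVR-v3 needs $\widetilde O(m\sqrt n/\epsilon)$ probes after an initial pass. Their recent extension keeps this rate for general smooth $f_i$ (Jiang et al., 2026).

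Acceleration gives another bound. Evaluating each sampled block exactly and running Katyusha (Allen-Zhu, 2017) costs $\widetilde O(mn+n\sqrt{m/\epsilon})$. On the other side, linear $f_i$ turn (1) into an ordinary finite sum, which requires $\Omega(mn+\sqrt{mn/\epsilon})$ probes (Woodworth and Srebro, 2016). This leaves the following question.

> *What is the optimal number of probes for convex FCCO, and is a coupled problem harder than an ordinary finite sum with the same number of components?*

We determine the optimal number and show that the coupled problem is strictly harder. Our contributions are as follows.

- We give an accelerated method whose coupling cost grows only as $\epsilon^{-1/5}$ for smooth outer functions and $\epsilon^{-2/5}$ for non-smooth ones (Theorem 1). It extends to strongly convex objectives (Theorem 2).
- We prove a matching lower bound for arbitrary randomized algorithms, in polynomial dimension (Theorem 3).
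- The bounds separate FCCO from its two special cases. With smooth outer functions and $\epsilon=1/N$, $\widetilde O(1)$ passes suffice if $m=1$ or $n=1$. If $m=n^{5/2}$, then $\widetilde\Theta(N^{1/7})$ passes are necessary and sufficient.

**Table 1.** Probes needed for an $\epsilon$-optimal point, omitting problem constants and logarithms. Here $B=mn+\sqrt{mn/\epsilon}$ and $\epsilon\lesssim(mn)^{-1/2}$. MSVR-v3 needs only convexity of $F$, which is weaker than Assumption 2 below. ALEXR also allows infinite inner sums.

| Result | Smooth $f_i$ | Non-smooth $f_i$ |
|---|---|---|
| ALEXR (Wang and Yang, 2023) | $m\epsilon^{-2}$ | $m\epsilon^{-2}$ |
| MSVR-v3 (Jiang et al., 2022) | $mn+m\sqrt n\,\epsilon^{-1}$ | – |
| Accelerated prox-linear | $mn\epsilon^{-1/2}$ | $mn\epsilon^{-1/2}$ |
| Katyusha on exact blocks | $mn+n\sqrt m\,\epsilon^{-1/2}$ | $mn+n\sqrt m\,\epsilon^{-1}$ |
| Finite-sum lower bound | $B$ | $B$ |
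| **Our upper and lower bounds** | $B+\min\{mn^{4/5}\epsilon^{-1/5},\,n\sqrt m\,\epsilon^{-1/2}\}$ | $B+\min\{mn^{4/5}\epsilon^{-2/5},\,n\sqrt m\,\epsilon^{-1}\}$ |

## 2 Related work

We review compositional optimization first, and then the techniques we build on.

Wang and Yang (2022) gave the first systematic study of FCCO. Wang and Yang (2023) proved upper and lower bounds for its convex stochastic version. Their lower bounds concern a restricted family of updates and do not describe finite inner sums. Multilevel Monte Carlo removes the dependence on $m$ for smooth stochastic problems, at the rate $\widetilde O(\epsilon^{-2})$ (Hu et al., 2021). Jiang et al. (2026) obtain $\widetilde O(\sqrt{mn}/\epsilon)$ when each $\nabla f_i$ is linear. Xu and Xu (2019) accelerate uncoupled finite-sum compositions, and Yu et al. (2024) obtain $\widetilde O(m\sqrt n/\epsilon)$ for a maximum of averages.

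Prox-linear methods linearize the inner map and keep the outer function intact. Accelerated versions use a full pass per iteration (Drusvyatskiy and Paquette, 2019; Doikov and Nesterov, 2022). Variance-reduced versions have been studied for non-convex problems (Zhang and Xiao, 2022).

The closest algorithmic work is that of Carmon et al. (2021, 2024) on the maximum of $m$ smooth functions. They combine acceleration with linearization inside small balls, and identify a term $m\epsilon^{-1/3}$. Our outer loop is the accelerated proximal point method (Güler, 1992) in the form used by Carmon et al. (2024). The observation that its steps are short also underlies Monteiro and Svaiter (2013). Our inner loop adapts SVRG (Johnson and Zhang, 2013) and its saddle-point form (Palaniappan and Bach, 2016).

Our lower bound combines the usual chain argument with three classical tools: secret sharing (Shamir, 1979), polynomial set designs (Nisan and Wigderson, 1994), and history-dependent labels in the spirit of tree codes (Schulman, 1996).

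## 3 Proposed Algorithms and Convergence

After stating the setting, we construct a solver for local proximal problems and then accelerate it. All proofs are in Appendix A.

### 3.1 Notations and Assumptions

Write $N=mn$, and let $J_{ij}$ and $J_i$ be the Jacobians of $g_{ij}$ and $g_i$. Norms are Euclidean for vectors and spectral for matrices. A *pass* probes all $N$ components at one point. The known set $W\subset\mathbb R^d$ is compact and convex, with diameter at most $R$. Let $w_*$ be a minimizer and $F_*=F(w_*)$.

**Definition 1.** The complexity is the smallest $Q$ for which some randomized algorithm, on every instance, makes at most $Q$ probes at points of $W$ and returns $w\in W$ with $\mathbb E[F(w)-F_*]\le\epsilon$. The dimensions $d$ and $p$ are unrestricted.

**Assumption 1** (Smoothness and Lipschitz continuity). Each $f_i$ is $C_f$-Lipschitz and $L_f$-smooth, where $L_f=\infty$ allows non-smooth functions. Each $J_{ij}$ is $L_g$-Lipschitz on $\mathbb R^d$, and $\|J_{ij}\|\le C_g$ on $W$.

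**Assumption 2** (Convexity). Each $f_i$ is convex, and $w\mapsto y^\top g_{ij}(w)$ is convex on $\mathbb R^d$ for every $y\in\operatorname{dom}f_i^*$.

**Remark:** Here $f_i^*$ is the convex conjugate. The second condition holds if $f_i$ is nondecreasing in each coordinate and the coordinates of $g_{ij}$ are convex. It also holds for affine $g_{ij}$. The assumptions make $F$ convex and $G$-Lipschitz on $W$, with $G=C_fC_g$.

We may assume $\Gamma:=GR/\epsilon\ge1$, since otherwise every point is $\epsilon$-optimal. Define
$$L=\min\Big\{L_f,\frac{C_f^2}{\epsilon}\Big\},\qquad \kappa_1=\frac{C_fL_gR^2}{\epsilon},\qquad \kappa_2=\frac{LL_g^2R^4}{\epsilon},\qquad \kappa_3=\frac{LC_g^2R^2}{\epsilon}.$$
The optimal number of passes will turn out to be
$$\Pi:=1+\Big(\frac{\kappa_1}{mn}\Big)^{1/2}+\min\Big\{\Big(\frac{\kappa_2}{n}\Big)^{1/5},\Big(\frac{\kappa_3}{m}\Big)^{1/2}\Big\}.\tag{2}$$

If $L<L_f$, the algorithm first replaces $f_i$ by its Moreau envelope, whose conjugate is $f_i^*+\|\cdot\|^2/(2L)$. This preserves both assumptions and lowers $F$ by at most $\epsilon/2$. In the algorithms and in Lemmas 1 and 2, we therefore take the $f_i$ to be $L$-smooth and aim for accuracy $\epsilon/2$.

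For tables $u,y\in(\mathbb R^p)^m$, set $\langle u,y\rangle_m=\frac1m\sum_i(u^i)^\top y^i$, with norm $\|\cdot\|_m$. Write $g=(g_i)_i$, $f^*(y)=\frac1m\sum_if_i^*(y^i)$ and $y(w)=(\nabla f_i(g_i(w)))_i$.

### 3.2 Two Estimators for a Local Problem

Let $X\subset W$ be closed and convex, with $c\in X\subset\mathbb B(c,\rho)$. Consider
$$w^\circ=\arg\min_{w\in X}P(w),\qquad P(w)=F(w)+\frac\lambda2\|w-c\|^2.\tag{3}$$
We have $P(w)=\max_y\mathcal L(w,y)$, where
$$\mathcal L(w,y)=\langle y,g(w)\rangle_m-f^*(y)+\frac\lambda2\|w-c\|^2.$$

**Remainder estimator.** One pass at a snapshot $\bar w$ gives the linearization of every block. What remains unknown is the table $r=(r_i)_i$, where
$$r_{ij}(w)=g_{ij}(w)-g_{ij}(\bar w)-J_{ij}(\bar w)(w-\bar w),\qquad r_i=\frac1n\sum_jr_{ij}.$$
The model $M(w,y)=\mathcal L(w,y)-\langle y,r(w)\rangle_m$ is thus known. Each step first computes, without probes,
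$$(w_t,y_t)=\arg\min_{w\in X}\max_y\Big\{M(w,y)+\frac{\lambda\|w-\hat w_{t-1}\|^2}{2\eta}-\frac{\|y-\hat y_{t-1}\|_m^2}{2\eta L}\Big\}.\tag{4}$$
It then draws $(i,j)$ uniformly, probes that component at $w_t$ and $\bar w$, and sets
$$\hat w_t=w_t-\frac\eta\lambda\big(J_{ij}(w_t)-J_{ij}(\bar w)\big)^\top y_t^i,\qquad 
\hat y_t^k=\begin{cases}y_t^k+\eta L\,m\,r_{ij}(w_t)&k=i,\\ y_t^k&k\ne i.\end{cases}\tag{5}$$
As in MSVR, the sampled block receives a correction enlarged by a factor of order $m$. Here the correction is quadratic in the displacement, so its relative variance decreases with $\rho$.

**Block estimator.** For small blocks, it is cheaper to evaluate a whole block occasionally. This version has no dual iterate. It computes
$$w_t=\arg\min_{w\in X}\Big\{\nabla F(\bar w)^\top w+\frac\lambda2\|w-c\|^2+\frac{\lambda}{2\eta}\|w-\hat w_{t-1}\|^2\Big\},\tag{6}$$
draws $(i,j)$ uniformly, and sets $\hat w_t=w_t-(\eta/\lambda)v_t$, where
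$$v_t=\big(J_{ij}(w_t)-J_{ij}(\bar w)\big)^\top y^i(\bar w)+n\,\mathbf 1_{\{j=1\}}\,J_i(w_t)^\top\big(y^i(w_t)-y^i(\bar w)\big).\tag{7}$$
A step uses two probes, and $n$ more when $j=1$.

The variance parameters of the two estimators are
$$K_1=\frac{8C_fL_g+16mLL_g^2\rho^2}{\lambda},\qquad K_2=\frac{16C_fL_g+40nLC_g^2}{\lambda}.$$

**Algorithm 1: Local solver.** Input: $X,c,\lambda,\rho$ and the number of epochs $S$.

1. Set $K=\min\{K_1,K_2\}$, $\eta=1/(2K)$ and $I=\lceil16K\rceil$.
2. If $K=K_1$, use (4)–(5) with initial snapshot $(c,y(c))$. Otherwise use (6)–(7) with initial snapshot $c$.
3. Repeat $S$ times: make a pass at $\bar w$, start the hatted variables at the snapshot, and perform $I$ steps. The average of the unhatted iterates becomes the next snapshot.
4. Return the final $\bar w$.

**Lemma 1.** *The output $w\in X$ of Algorithm 1 satisfies $\mathbb E\|w-w^\circ\|^2\le2^{1-S}GR/\lambda$.*

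**Remark:** The variance is controlled by the optimality gap, so $K$ scales as $1/\lambda$. Bounding it only by distances would give $1/\lambda^2$.

### 3.3 Accelerating the Local Solver

For a failure probability $\beta\in(0,1)$, set
$$T=\lceil6\Pi\rceil,\qquad\alpha=\frac6T,\qquad\rho_0=\frac{\alpha R}{\sqrt T},\qquad\delta=\frac{\epsilon}{GT^2},\qquad S=\Big\lceil\log_2\frac{288\,\Gamma^4T^4}{\beta}\Big\rceil.$$

**Algorithm 2: Accelerated method.** Start from any $w\in W$ and $\Delta=GR$. While $\Delta>\epsilon/2$, run the following stage. Then return $w$.

1. Set $\lambda=2\Delta/(\alpha R)^2$ and $z_0=u_0=w$.
2. For $k=0,\dots,T-1$:
   - Set $X_k=(1-\alpha)z_k+\alpha W$ and $c_k=(1-\alpha)z_k+\alpha u_k$.
   - For $\rho=\rho_0,2\rho_0,4\rho_0,\dots$, run Algorithm 1 on $X_k\cap\mathbb B(c_k,\rho)$ with center $c_k$. Let $z_{k+1}$ be the first output within distance $\rho/2$ of $c_k$.
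   - Set $u_{k+1}=(z_{k+1}-(1-\alpha)z_k)/\alpha\in W$.
3. Set $w=\frac1T\sum_{k=1}^Tz_k$ and halve $\Delta$.

We call a run of Algorithm 1 *accurate* if its output is within $\delta$ of its exact solution.

**Lemma 2.** *Suppose a stage starts with $F(w)-F_*\le\Delta$ and all its calls are accurate. Then it ends with $F(w)-F_*\le\Delta/2$. It makes at most $193T$ calls, whose radii satisfy $\sum\rho^2\le258\alpha^2R^2$.*

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\beta$, Algorithm 2 finds an $\epsilon$-optimal point of (1) using*
$$O\big(mn\,\Pi\,\log(2\Gamma)\log(2\Gamma\Pi/\beta)\big)$$
*probes. In particular, the complexity is $\widetilde O(mn\,\Pi)$.*

**Remark:** The exponent $1/5$ can be read from Lemma 2. With unit constants, a typical step has length $T^{-3/2}$ and remainder $T^{-3}$. Averaging $n$ samples leaves a squared error of $T^{-6}/n$ per step, or $T^{-5}/n$ in total.

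**Remark:** The theorem counts probes. Step (4) stores $m$ Jacobians and solves an explicit bilinear saddle-point problem. We make no optimality claim for this arithmetic cost.

Restarting gives a faster rate under strong convexity.

**Theorem 2.** *Suppose also that $F$ is $\mu$-strongly convex on $W$, and let $\kappa=C_fL_g/\mu$. Then the complexity is*
$$\widetilde O\Big(mn+\sqrt{mn\kappa}+\min\Big\{mn^{4/5}\kappa^{2/5},\ mn^{4/5}\Big(\frac{L_fL_g^2R^2}{\mu}\Big)^{1/5},\ n\Big(\frac{mL_fC_g^2}{\mu}\Big)^{1/2}\Big\}\Big).$$

**Remark:** The dependence on $1/\epsilon$ is polylogarithmic even for non-smooth outer functions.

## 4 A Matching Lower Bound

We now show that every term of (2) is necessary.

**Theorem 3.** *Suppose $L_gR\le C_g$ and $\epsilon<GR/(4\sqrt{mn})$. Under Assumptions 1 and 2, the complexity is $\Omega(mn\,\Pi)$. Together with Theorem 1, it equals*
$$\widetilde\Theta\Big(mn+\sqrt{\frac{mnC_fL_gR^2}{\epsilon}}+\min\Big\{mn^{4/5}\Big(\frac{LL_g^2R^4}{\epsilon}\Big)^{1/5},\ n\sqrt{\frac{mLC_g^2R^2}{\epsilon}}\Big\}\Big).$$
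*The lower bound holds even when $W$ is a ball, all $f_i$ are the same nondecreasing convex function, all inner coordinates are convex, and $d,p$ are polynomial in $mn\Pi$.*

The condition on $\epsilon$ selects the range in which a constant fraction of one pass is needed. The condition $L_gR\le C_g$ says that the Jacobian bound permits the variation allowed by smoothness.

The construction has three parts.

1. **Hiding a direction.** The minimizer uses $T$ secret coordinates. Each is shared among the $N$ components so that any $\lfloor N/2\rfloor$ shares reveal nothing about it. The next shares become visible only at points that use the previous secret.
2. **Forcing its use.** The outer function tests every candidate sequence of secrets. Convexity and monotonicity make wrong candidates score positively wherever their shares agree with the true ones. We label shares by their entire history, so that a wrong candidate gains less than one stage's worth in total.
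3. **Connecting the blocks.** Each $f_i$ sees only its own block. Auxiliary variables copy the shares into $w$, where every block can test them.

Smoothness limits the size of the shares, which gives the exponent $1/5$. The copies must also fit inside $W$, which gives the other branch of the minimum.

**Remark:** For unit constants, $\epsilon=1/(mn)$ and $mn>16$, we have $\Pi=\Theta(\min\{m^{1/5},n^{1/2}\})$. This is the separation stated in the introduction.

**Remark:** For non-smooth outer functions and otherwise unit constants, the theorem also settles two simpler problems. A known convex function of one finite sum ($m=1$) has complexity $\widetilde\Theta(n+n^{4/5}\epsilon^{-2/5}+\sqrt{n/\epsilon})$. A sum of convex compositions ($n=1$) has complexity $\widetilde\Theta(m+\sqrt{m/\epsilon}+\min\{m\epsilon^{-2/5},\sqrt m/\epsilon\})$.

## 5 Conclusion and Future Work

We determined the dimension-free probe complexity of convex FCCO with finite inner sums, up to logarithmic factors. Coupling carries a polynomial cost, and sampling the remainders of linearized blocks, or occasionally whole blocks, attains it.

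Our coupling lower bound uses a growing inner dimension, while the other two lower bounds use $p=1$. Hence Theorem 1 is also optimal for scalar blocks whenever the coupling term does not dominate. The remaining range for fixed $p$ is not settled here. Reducing the arithmetic cost of (4) is another direction for future work.

## A Analysis

### A.1 Proof of Lemma 1

Let $y^\circ=y(w^\circ)$ and $h_{ij}(w)=(y^{\circ i})^\top g_{ij}(w)$. These functions are convex and $C_fL_g$-smooth, and their gradients at $w^\circ$ average to $\nabla F(w^\circ)$. First-order optimality in (3) therefore shows that $(w^\circ,y^\circ)$ is a saddle point of $\mathcal L$. Define
$$Q(w)=\mathcal L(w,y^\circ)-\mathcal L(w^\circ,y^\circ),\qquad Q'(y)=\mathcal L(w^\circ,y^\circ)-\mathcal L(w^\circ,y).$$
Strong convexity and strong concavity give
$$Q(w)\ge\frac\lambda2\|w-w^\circ\|^2,\qquad Q'(y)\ge\frac1{2L}\|y-y^\circ\|_m^2.\tag{8}$$

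We use the standard inequality for a convex $\ell$-smooth function $h$:
$$\|\nabla h(w)-\nabla h(w')\|^2\le2\ell\big(h(w)-h(w')-\nabla h(w')^\top(w-w')\big).\tag{9}$$
Apply it to $h_{ij}$ with $w'=w^\circ$. By optimality of $w^\circ$, the bracket averages to at most $Q(w)$. Writing $D_{ij}=J_{ij}(w)-J_{ij}(\bar w)$, we obtain
$$\mathbb E_{ij}\|D_{ij}^\top y^{\circ i}\|^2\le4C_fL_g\big(Q(w)+Q(\bar w)\big).\tag{10}$$

**Variance of the remainder estimator.** For $\zeta=(w,y)$, put
$$\|\zeta\|_\diamond^2=\lambda\|w\|^2+\|y\|_m^2/L,\qquad\mathcal G(\zeta)=Q(w)+Q'(y),\qquad\mathcal R(w,y)=\langle y,r(w)\rangle_m.$$
Write (5) as $\hat\zeta_t=\zeta_t-\eta V_t$. The mean of $V_t$ is $(\nabla_w\mathcal R/\lambda,\,-L\,r(w_t))$. Since $\|w-\bar w\|\le2\rho$, inequalities (8) and (10) give
$$\mathbb E_{ij}\|D_{ij}^\top y^i\|^2\le8C_fL_g\big(Q(w)+Q(\bar w)\big)+16LL_g^2\rho^2Q'(y),$$
$$\|r_{ij}(w)\|^2\le\frac{L_g^2}4\|w-\bar w\|^4\le\frac{4L_g^2\rho^2}{\lambda}\big(Q(w)+Q(\bar w)\big).$$
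Moreover, $\|V_t\|_\diamond^2=\|D_{ij}^\top y^i\|^2/\lambda+Lm\|r_{ij}\|^2$, evaluated at $\zeta_t$. With snapshot $\bar\zeta$ and $K=K_1$, it follows that
$$\mathbb E_{ij}\|V_t\|_\diamond^2\le K\big(\mathcal G(\zeta_t)+\mathcal G(\bar\zeta)\big).\tag{11}$$

**Variance of the block estimator.** Here put $\zeta=w$, $\|\zeta\|_\diamond^2=\lambda\|w\|^2$ and $\mathcal G(w)=P(w)-P(w^\circ)$. Also put
$$\mathcal R(w)=F(w)-\nabla F(\bar w)^\top w,\qquad M=P-\mathcal R,\qquad V_t=v_t/\lambda.$$
By (7), $\mathbb E_{ij}v_t=\nabla\mathcal R(w_t)$. Applying (9) to the $f_i$ gives
$$\mathcal G(w)\ge Q(w)+\|y(w)-y^\circ\|_m^2/(2L).$$
Together with (10) and $\|D_{ij}\|\le2C_g$, this yields
$$\begin{aligned}\mathbb E_{ij}\|v_t\|^2&\le2\,\mathbb E_{ij}\|D_{ij}^\top y^i(\bar w)\|^2+2nC_g^2\|y(w_t)-y(\bar w)\|_m^2\\&\le\big(16C_fL_g+32LC_g^2+8nLC_g^2\big)\big(\mathcal G(w_t)+\mathcal G(\bar w)\big).\end{aligned}$$
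Thus (11) holds with $K=K_2$.

**One epoch.** In both cases $\mathcal G$ is convex and $\mathcal G(\zeta)\ge\frac12\|\zeta-\zeta^\circ\|_\diamond^2$. For the block estimator, omit the dual arguments below. Optimality in (4) or (6) gives
$$M(w_t,y^\circ)-M(w^\circ,y_t)\le\frac{\|\hat\zeta_{t-1}-\zeta^\circ\|_\diamond^2-\|\zeta_t-\zeta^\circ\|_\diamond^2}{2\eta}.$$
Since $y_t\in\operatorname{dom}f^*$, the function $\mathcal R(\cdot,y_t)$ is convex. Also, $\mathcal R$ is linear in $y$. Hence
$$\begin{aligned}\mathcal R(w_t,y^\circ)-\mathcal R(w^\circ,y_t)&\le\mathbb E_{ij}\langle V_t,\zeta_t-\zeta^\circ\rangle_\diamond\\&=\frac{\|\zeta_t-\zeta^\circ\|_\diamond^2-\mathbb E_{ij}\|\hat\zeta_t-\zeta^\circ\|_\diamond^2}{2\eta}+\frac\eta2\mathbb E_{ij}\|V_t\|_\diamond^2.\end{aligned}$$
The two left sides add up to $\mathcal G(\zeta_t)$. Summing over $t$ and using (11), we get
$$\frac34\cdot\frac1I\sum_{t=1}^I\mathbb E\,\mathcal G(\zeta_t)\le\Big(\frac{2K}I+\frac14\Big)\mathcal G(\bar\zeta)\le\frac38\,\mathcal G(\bar\zeta).$$
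By convexity, each epoch halves the expected gap.

**The initial gap.** For the block estimator, $P(c)-P(w^\circ)\le GR$. For the remainder estimator, $\mathcal L(c,y^\circ)\le F(c)$ and
$$\mathcal L(w^\circ,y(c))\ge F(c)+\langle y(c),g(w^\circ)-g(c)\rangle_m\ge F(c)-GR.$$
In both cases the final expected gap is at most $2^{-S}GR$, which proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $z_k^\circ$ minimize $F+\frac\lambda2\|\cdot-c_k\|^2$ on all of $X_k$, and put $\tau_k=\|z_k^\circ-c_k\|$. Note that $\delta\le R/T^2\le\rho_0/4$.

If an accurate output is accepted, the corresponding exact solution lies within $3\rho/4$ of $c_k$. The ball constraint is then inactive, so that solution equals $z_k^\circ$. Therefore $\|z_{k+1}-z_k^\circ\|\le\delta$. Conversely, an accurate output is accepted whenever $\rho\ge4\tau_k$. Thus the last radius used at step $k$ satisfies
$$\bar\rho_k\le\max\{\rho_0,8\tau_k\}.\tag{12}$$

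Write $z_k^\circ=(1-\alpha)z_k+\alpha u^\circ$ with $u^\circ\in W$, and compare it with $(1-\alpha)z_k+\alpha w_*\in X_k$. Strong convexity of the subproblem, convexity of $F$ and $\lambda\alpha^2/2=\Delta/R^2$ give
$$F(z_k^\circ)+\frac\lambda2\tau_k^2+\frac\Delta{R^2}\|u^\circ-w_*\|^2\le(1-\alpha)F(z_k)+\alpha F_*+\frac\Delta{R^2}\|u_k-w_*\|^2.$$
Replacing $(z_k^\circ,u^\circ)$ by $(z_{k+1},u_{k+1})$ increases the left side by at most
$$G\delta+\frac{2\Delta\delta}{\alpha R}\le G\delta\Big(1+\frac T3\Big)\le\frac\epsilon{2T}\le\frac\Delta T,$$
where we used $\epsilon/2\le\Delta\le GR$ and $T\ge6$. Summing over $k$ gives
$$\alpha\sum_{k=1}^T\big(F(z_k)-F_*\big)+\frac\lambda2\sum_{k=0}^{T-1}\tau_k^2\le3\Delta.$$
Since $\alpha T=6$, the average iterate has gap at most $\Delta/2$.

We also get $\sum_k\tau_k^2\le3\alpha^2R^2$, so (12) implies $\sum_k\bar\rho_k^2\le193\alpha^2R^2$. Step $k$ makes $1+\log_2(\bar\rho_k/\rho_0)\le\bar\rho_k^2/\rho_0^2$ calls, and their squared radii sum to at most $\frac43\bar\rho_k^2$. The two remaining claims follow. ∎

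### A.3 Proof of Theorem 1

In every stage, $\lambda\ge\epsilon T^2/(36R^2)$. By Lemma 1 and Markov's inequality, each call is inaccurate with conditional probability at most
$$\frac{2^{1-S}GR}{\lambda\delta^2}\le72\,\Gamma^3T^22^{-S}.$$
We always have $\tau_k\le\alpha R$. Up to and including the first inaccurate call, each step therefore makes at most $1+\log_2(8\sqrt T)\le T$ calls. There are at most $\lceil\log_2(2\Gamma)\rceil\le2\Gamma$ stages. A union bound shows that all calls are accurate except with probability $144\,\Gamma^4T^42^{-S}\le\beta/2$.

On this event, Lemma 2 gives accuracy $\epsilon/2$, and hence accuracy $\epsilon$ for the objective before smoothing. It also bounds the sum over the calls in one stage:
$$\sum(N+K)=O\Big(NT+\frac{\kappa_1}T+\min\Big\{\frac{m\kappa_2}{T^4},\frac{n\kappa_3}T\Big\}\Big)=O(NT).$$
The last equality holds because $T^2\ge\kappa_1/N$, and either $T^5\ge\kappa_2/n$ or $T^2\ge\kappa_3/m$. So the number of inner steps and the number of probes in passes are both at most a deterministic integer $I_*=O(NTS\log(2\Gamma))$.

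It remains to count the whole-block evaluations in (7). Among the first $I_*$ steps, their number is dominated by a $\mathrm{Binomial}(I_*,1/n)$ variable. By the Chernoff bound, this exceeds $6I_*/n+\log_2(2/\beta)$ with probability at most $\beta/2$. Their cost is therefore also $O(I_*)$.

For the guarantee in expectation, use accuracy $\epsilon/2$ and $\beta=\epsilon/(2GR)$. If the probe budget is exhausted, return any point of $W$. Its gap is at most $GR$. ∎

### A.4 Proof of Theorem 2

Let $R_s=2^{-s}R$, and suppose $\|w_s-w_*\|\le R_s$. Apply Theorem 1 on $W\cap\mathbb B(w_s,R_s)$, with diameter bound $2R_s$ and accuracy $\epsilon_s=\mu R_s^2/8$. Strong convexity gives $\|w_{s+1}-w_*\|\le R_{s+1}$.

The parameters of this run satisfy
$$\kappa_1=32\kappa,\qquad\kappa_2\le\min\{\kappa_1^2,\,128L_fL_g^2R^2/\mu\},\qquad\kappa_3\le32L_fC_g^2/\mu.$$
After logarithmically many runs, $\epsilon_s\le\epsilon/2$. Dividing a failure probability of $\epsilon/(2GR)$ among the runs completes the proof. ∎

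### A.5 Proof of Theorem 3

Rescale $w$ so that $R=2$, and take $W$ to be the unit ball. Index the components by $\ell=(i,j)$, identified with $1,\dots,N$. We use random instances, so we may fix the algorithm's internal randomness. We prove one lower bound for each term of (2). The first two are known for finite sums (Woodworth and Srebro, 2016), and we include short proofs within our class.

#### The first term

Take $p=1$, $d=N$, $f_i(u)=C_fu$ and $g_\ell(w)=C_g\xi_\ell w_\ell$, with independent uniform signs $\xi_\ell$. Then $F_*=-G/\sqrt N$.

After at most $N/4$ probes, the unseen signs still have mean zero. By Cauchy–Schwarz, the output has expected value at least $-G/(2\sqrt N)$. Its expected gap is at least $GR/(4\sqrt N)>\epsilon$. Hence more than $N/4$ probes are necessary.

#### Hidden coordinates

For an integer $T\ge1$, put $a=1/(2\sqrt T)$ and $\theta=a/(24T)$. Let $q$ be the smallest prime with $q\ge24NT/\theta^2$.

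Both remaining instances have variables $x\in\mathbb R^{[T]\times\mathbb F_q}$ and secrets $\pi_1,\dots,\pi_T\in\mathbb F_q$. Write $x_t=x[t,\pi_t]$, and let $x_0=a$ be a constant. Let $x^\star$ equal $a$ at the secret coordinates and zero elsewhere, so that $\|x^\star\|^2=1/4$. By telescoping,
$$|x_T|\le\theta\quad\Longrightarrow\quad\sum_{t=1}^T(x_{t-1}-x_t-2\theta)\ge\frac{7a}8.\tag{13}$$

**Lemma 3.** *Suppose a simulator answers probes and maintains a counter $t$ with the following properties.*

1. *Before each probe and before the output, each of $\pi_t,\dots,\pi_T$ is uniform given the history.*
2. *Its answer is correct whenever the probed point has $|x_k|\le\theta$ for all $k\ge t$.*

*Consider an algorithm making at most $NT$ probes. Let $\gamma$ be the probability that its simulated run ends with $t\le T$. Then its output in the true run has $|x_T|\le\theta$ with probability at least $\gamma-1/12$.*

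*Proof.* Call a probed or output point of the simulated run *bad* if $|x_k|>\theta$ for some $k\ge t$. A point of $W$ has at most $\theta^{-2}$ entries larger than $\theta$ in absolute value. By property 1, each point is bad with probability at most $1/(q\theta^2)$. So some point is bad with probability at most $(NT+1)/(q\theta^2)\le1/12$.

If no point is bad, the two runs coincide by property 2. If also $t\le T$ at the end, the output has $|x_T|\le\theta$. ∎

#### The second term

We place the links of a chain in random components, as in Carmon et al. (2021). Draw the pairs $(\ell_t,\pi_t)$ independently and uniformly from $[N]\times\mathbb F_q$. Take $w=x$, $f_i(u)=C_fu$ and
$$g_\ell(x)=\frac{L_g}8\sum_{t:\,\ell_t=\ell}(x_{t-1}-x_t-2\theta)_+^2.$$
These components are convex and $L_g$-smooth. Their values and gradients vanish at $x^\star$. Hence $F_*=0$, and their gradients on $W$ have norm at most $2L_g\le C_g$. By (13) and Cauchy–Schwarz,
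$$|x_T|\le\theta\quad\Longrightarrow\quad F(x)\ge\frac{C_fL_g}{128NT^2}.$$

The simulator starts at $t=1$. When component $\ell_t$ is probed, it discloses $(\ell_t,\pi_t)$ and increases $t$ by one. It answers using only the disclosed links, including one just disclosed. Property 1 holds by independence. Property 2 holds because, under its hypothesis, all links after link $t$ vanish together with their gradients.

A given value of the counter is left after fewer than $N/2$ probes with probability at most $1/2$. Passing all $T$ values within $NT/8$ probes requires this to happen at least $3T/4$ times. By Markov's inequality, that has probability at most $2/3$.

Lemma 3 now gives $|x_T|\le\theta$ with probability at least $1/4$. The expected gap is at least $\kappa_1\epsilon/(2048NT^2)$. Thus, if
$$T=\big\lfloor2^{-6}\sqrt{\kappa_1/N}\big\rfloor\ge1,$$
more than $NT/8$ probes are necessary.

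#### The coupling term

If $N=1$, this term is dominated by the first two, since $\kappa_2\le\kappa_1^2$. Assume $N\ge2$ and put $h=\lfloor N/2\rfloor\ge N/3$.

**Shares and labels.** Let $\Sigma$ be the set of sequences $\sigma=(\sigma_1,\dots,\sigma_T)$ of polynomials over $\mathbb F_q$ of degree at most $h$. Draw $\sigma$ uniformly from $\Sigma$, and set $\pi_t=\sigma_t(0)$. Since $q>N$, the component indices are distinct nonzero field elements. The *label* of component $\ell$ at stage $t$ is
$$(t,\ \sigma_1,\dots,\sigma_{t-1},\ \sigma_t(\ell)).$$

To every possible label we assign a nonnegative unit vector in $\mathbb R^D$, such that distinct labels have inner product at most $1/(4T^2)$. To construct them, note that there are at most $2^b$ labels for some integer $b=O(NT\log q)$. Let $q'$ be the smallest prime with $q'\ge4bT^2$. Give each label its own polynomial of degree less than $b$ over $\mathbb F_{q'}$, and use the normalized indicator of its graph. Two graphs meet in fewer than $b$ points, so $D=(q')^2$ suffices.

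Let $e_{t\ell}(\sigma)$ be the vector assigned to the label above. For any $\sigma'\in\Sigma$, define $Y(\sigma')\in(\mathbb R^D)^N$ by
$$Y_\ell(\sigma')=N^{-1/2}\sum_{t=1}^Te_{t\ell}(\sigma'),$$
and let $Z(\sigma')$ be the indicator of $\{(t,\sigma_t'(0)):t\in[T]\}$. A subscript $i$ collects the $n$ slots of block $i$. Near-orthogonality gives
$$\|Y_i(\sigma')\|^2\le2T/m,\qquad\|Y(\sigma')\|^2\le2T,\qquad\|Z(\sigma')\|^2=T.\tag{14}$$

Suppose the longest common prefix of $\sigma'$ and $\sigma$ has length $k$. Their labels agree at the first $k$ stages. At stage $k+1$, if it exists, they agree for at most $h\le N/2$ components. All other pairs of labels of a component are distinct. Consequently,
$$\langle Y(\sigma'),Y(\sigma)\rangle\le k+\frac12+\frac14,\qquad\langle Z(\sigma'),Z(\sigma)\rangle\ge k.\tag{15}$$

**The components.** Set
$$\omega=\frac{C_g}2,\qquad\nu=\min\Big\{\frac{L_g\theta}{\sqrt n},\frac\omega{\sqrt m}\Big\},\qquad\varphi(z)=\int_{-\infty}^z\min\Big\{1,\frac{(u-\theta)_+}\theta\Big\}\,du.$$
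The function $\varphi$ is nonnegative, convex, $1$-Lipschitz and $\theta^{-1}$-smooth. It and its derivative vanish on $(-\infty,\theta]$. Also, $\varphi(z)\ge z-2\theta$ and $\varphi(a)\le a$.

The variable is $w=(x,s)$ with $s\in(\mathbb R^D)^N$. Let $\iota_j$ embed $\mathbb R^D$ as slot $j$ of $(\mathbb R^D)^n$. For $\ell=(i,j)$, define
$$g_{ij}(w)=\Big(\nu\sqrt n\;\iota_j\sum_{t=1}^T\varphi(x_{t-1})\,e_{t\ell}(\sigma)-\omega s_i,\ \ \frac{\omega s}{\sqrt m},\ \ -\nu x\Big).\tag{16}$$
Every coordinate is convex. Bounding the spectral norm by the Frobenius norm shows that $J_{ij}$ is Lipschitz with constant $\nu\sqrt n/\theta\le L_g$.

The nonlinear part has Jacobian norm at most $\nu\sqrt{nT}\le L_g/48\le C_g/96$. The linear part has norm at most $\sqrt2\,\omega$. Hence $\|J_{ij}\|\le C_g$. Both dimensions are polynomial in $N$ and $T$.

Define $U(x)\in(\mathbb R^D)^N$ by $U_\ell(x)=N^{-1/2}\sum_t\varphi(x_{t-1})e_{t\ell}(\sigma)$. Averaging (16) over $j$ gives
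$$g_i(w)=\Big(\nu\sqrt m\,U_i(x)-\omega s_i,\ \ \frac{\omega s}{\sqrt m},\ \ -\nu x\Big).$$

**The outer function.** Define the closed convex set
$$\mathcal C=\Big\{(u,v,v'):\ u\le0,\ \ \langle Y(\sigma'),v\rangle+\langle Z(\sigma'),v'\rangle\le\tfrac34\nu a\ \text{ for all }\sigma'\in\Sigma\Big\}.$$
It does not depend on the random $\sigma$. Let every $f_i$ equal $H(\operatorname{dist}(\cdot,\mathcal C))$, where
$$H(z)=\begin{cases}Lz^2/2&0\le z\le C_f/L,\\ C_fz-C_f^2/(2L)&z>C_f/L.\end{cases}$$
This is the Moreau envelope of $C_f\operatorname{dist}(\cdot,\mathcal C)$, so it is convex, $C_f$-Lipschitz and $L$-smooth. It is nondecreasing because $\mathcal C$ is closed under decreasing any coordinate. Both assumptions hold.

**The optimal value is zero.** Take $x=x^\star$, so that $U=\varphi(a)Y(\sigma)$, and take $s=\nu\sqrt m\,U/\omega$. By (14) and $\nu\sqrt m\le\omega$, we have $\|s\|^2\le2Ta^2=1/2$. Thus $w\in W$.

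The first group of coordinates of each $g_i(w)$ is zero. For every $\sigma'\in\Sigma$, (15) gives
$$\nu\varphi(a)\langle Y(\sigma'),Y(\sigma)\rangle-\nu a\langle Z(\sigma'),Z(\sigma)\rangle\le\tfrac34\nu a.$$
So $g_i(w)\in\mathcal C$ for all $i$, and $F_*=0$.

**Missing the last secret is costly.** Suppose $|x_T|\le\theta$. Write $Y=Y(\sigma)$, $Z=Z(\sigma)$, $d_i=\operatorname{dist}(g_i(w),\mathcal C)$ and $\bar d=\frac1m\sum_id_i$. The label vectors are nonnegative unit vectors, so (13) gives
$$\langle Y,U\rangle-\langle Z,x\rangle\ge\sum_{t=1}^T\big(\varphi(x_{t-1})-x_t\big)\ge\frac{7a}8.$$
The constraint $u\le0$, together with $Y\ge0$ and (14), gives
$$\Big\langle Y,\ \nu U-\frac{\omega s}{\sqrt m}\Big\rangle\le\frac1{\sqrt m}\sum_i\|Y_i\|\,d_i\le\sqrt{2T}\,\bar d.$$
The constraint indexed by $\sigma'=\sigma$ gives
$$\Big\langle Y,\frac{\omega s}{\sqrt m}\Big\rangle-\nu\langle Z,x\rangle-\frac34\nu a\le\sqrt{3T}\,\bar d.$$
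Adding the last two inequalities yields $\nu a/8\le4\sqrt T\,\bar d$, that is, $\bar d\ge\nu/(64T)$. Since $\theta=1/(48T^{3/2})$,
$$\frac{L\bar d^{\,2}}{\epsilon}\ge2^{-28}\min\Big\{\frac{\kappa_2}{nT^5},\frac{\kappa_3}{mT^2}\Big\}.$$
Choose
$$T=\Big\lfloor2^{-16}\min\big\{(\kappa_2/n)^{1/5},(\kappa_3/m)^{1/2}\big\}\Big\rfloor,$$
and suppose $T\ge1$. Then $L\bar d^{\,2}\ge16\epsilon$. Since $C_f^2\ge L\epsilon$, also $C_f\bar d\ge4\epsilon$. Jensen's inequality now gives
$$F(w)\ge H(\bar d)\ge\tfrac12\min\{L\bar d^{\,2},C_f\bar d\}\ge2\epsilon.\tag{17}$$

**Each secret needs half a pass.** Consider an algorithm making at most $Th$ probes, and pad its run to exactly $Th$. The simulator uses counter $t$ for probes $(t-1)h+1,\dots,th$, and counter $T$ for the output. It answers using only the first $t$ terms of the sum in (16).

If $|x_k|\le\theta$ for all $k\ge t$, the omitted terms and their Jacobians vanish. This is property 2.

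While the counter equals $t$, the history is determined by $\sigma_1,\dots,\sigma_{t-1}$ and at most $h$ values of $\sigma_t$ at nonzero points. The values of $\sigma_t$ at any $h+1$ distinct points are independent and uniform. So $\pi_t=\sigma_t(0)$ remains uniform, even when those points are chosen adaptively. The later polynomials are independent of the history. This is property 1.

Lemma 3 applies with $\gamma=1$. By (17), the expected gap is at least $\frac{11}{12}\cdot2\epsilon>\epsilon$. Hence more than $Th\ge NT/3$ probes are necessary.

#### Combining the bounds

If either choice of $T$ above is zero, the corresponding term of $\Pi$ is bounded by an absolute constant and is covered by the first lower bound. Otherwise, rounding down loses at most a factor of two. The largest of the three lower bounds is therefore $\Omega(N\Pi)$. ∎
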